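# Hardness of Approximating the Fleet Size in Routing with Time Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a traveling salesman problem with time windows is known to have a feasible tour, and that we may send out several vehicles in place of the tour we cannot find. How many will we need? When the windows are narrow, the dynamic program of Balas and Simonetti finds the tour itself.

We show that for arbitrary windows no fixed number of vehicles is enough for a polynomial algorithm, unless P = NP. For some $c>0$, even $c\sqrt{\log n}$ vehicles are not enough on $n$ cities, unless NP has randomized quasi-polynomial algorithms. Under these assumptions, the number of vehicles in the vehicle routing problem with time windows cannot be approximated within the same factors. Our instances have symmetric travel times obeying the triangle inequality, one window per city, and no capacities. With asymmetric travel times it is NP-hard to do the work of one vehicle with any fixed number of vehicles, each faster by any fixed factor.

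With no complexity assumption, the construction gives instances whose set covering relaxation has value at most $1+\varepsilon$ but which need $\Omega_\varepsilon(\sqrt{\log n})$ vehicles.

Finally, we treat feasible symmetric instances whose windows are nested or disjoint, with nesting depth $D$. We serve these with $O(D)$ vehicles in polynomial time. This order is best possible unless P = NP.

## Contents

1. Introduction
2. The Track
3. Time Window Problems
4. Windows of Bounded Depth
5. Conclusions

# Chapter 1. Introduction

## 1.1 Background

An instance consists of $n$ cities, a home location, a horizon $T$, a window $[a_i,b_i]\subseteq[0,T]$ for each city, and travel times $t_{ij}$ that obey the triangle inequality. All data are nonnegative integers. The instance is *symmetric* if $t_{ij}=t_{ji}$.

A *route at speed $s$* is a sequence of cities with a service time in each one's window, such that a service at $j$ directly after a service at $i$ comes at least $t_{ij}/s$ later. The speed is 1 unless stated otherwise. A *tour* is a route that can be driven from home and back within $[0,T]$. It is *complete* if it serves every city.

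The traveling salesman problem with time windows (TSPTW) asks for a complete tour. The vehicle routing problem with time windows (VRPTW) [19], in the form studied here, asks for the fewest tours that together serve every city. Our lower bounds hold even for routes, which may start and end anywhere.

Balas [3] showed that if city $i$ must precede all cities numbered $i+k(i)$ or higher, an optimal tour can be found in time linear in $n$ and exponential in $K=\max_i k(i)$. Simonetti's thesis [18], reporting joint work with Balas, derives such constraints from time windows. This solves the TSPTW when $K$ is small.

For wide windows the network must be truncated, and the method can miss every feasible tour. Table 3.2 of [18] records two such failures on instances known to be feasible. A dispatcher in this position could add vehicles, widen the windows, or drive faster. The last remedy amounts to the scaling of windows used to build the instances of Table 3.3 in [18]. We ask how much of these remedies any efficient algorithm needs.

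Most of the approximation theory for time windows concerns *orienteering*, in which one vehicle serves as many cities as it can. Bansal et al. [4] gave an $O(\log^2 n)$ approximation. A recent paper [20] obtains $O(\sqrt{\log n/\log\log n})$, with a matching lower bound if NP has no subexponential algorithms. Greedy covering then approximates the VRPTW within $O(\log^{3/2}n/\sqrt{\log\log n})$. A lower bound for orienteering does not by itself bound the fleet size, because orienteering may leave most cities unserved.

For the VRPTW, telling one vehicle from two is NP-hard, since this contains the TSP. We know of no earlier lower bound that rules out all constant factors. The closest result is that of Chuzhoy and Naor [7], who prove an $\Omega(\log\log n)$ bound for minimizing the number of machines when each job has a *list* of admissible intervals. On the positive side, a constant speed-up suffices for symmetric instances with windows of equal length and no prescribed home [10]. For symmetric instances whose only constraint is the horizon, exceeding it by a factor $1+\varepsilon$ permits an $O(\log(1/\varepsilon))$ approximation [15].

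## 1.2 Results

*Quasi-polynomial* time means time $2^{(\log N)^{O(1)}}$ on inputs of size $N$. Randomized algorithms have bounded error, and $\log$ has base 2.

**Theorem 1.2.1**

*(a) For every fixed $m$, it is NP-hard to distinguish symmetric instances that have a complete tour from those that cannot be served by $m$ routes.*

*(b) There is a constant $c>0$ with the following property. Unless NP has randomized quasi-polynomial algorithms, no quasi-polynomial algorithm serves every sufficiently large symmetric instance that has a complete tour with at most $c\sqrt{\log n}$ routes.*

Both parts come from one reduction, which also addresses wider windows and higher speeds.

**Theorem 1.2.2** *There are a constant $C$ and a randomized algorithm that, given a 3-CNF formula of size $N$ and an integer $m\ge2$, builds one symmetric and one asymmetric instance. The running time, the number of cities and all numerical data are at most $(2^mN^{\log m})^{Cm}$. Both instances have the following properties.*

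*(i) If the formula is satisfiable, a complete tour serves every city $i$ within $2^{-m}(b_i-a_i)$ of the midpoint of its window.*

*(ii) If it is not, then with probability at least $9/10$ no $m$ routes serve all the cities. This holds even at speed $1+2^{-Cm}$ in the symmetric instance, and at speed $2^m$ in the asymmetric one.*

*(iii) Any two windows are nested or disjoint, and only $m+1$ window lengths occur.*

*For fixed $m$, the algorithm can be made deterministic and polynomial, and (ii) then always holds.*

By (i), the complete tour survives when all windows are shrunk about their midpoints by a factor $2^{m-1}$. Thus permission to widen the windows by that factor does not remove the difficulty.

The *set covering relaxation* minimizes $\sum_R x_R$ over all tours $R$, subject to $x\ge0$ and $\sum_{R\ni i}x_R\ge1$ for every city $i$. It is the basis of column generation for the VRPTW [8], and it is asymptotically tight on random instances [6]. Its worst case is very different.

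**Theorem 1.2.3** *For every $\varepsilon>0$ there are $c_\varepsilon>0$ and arbitrarily large symmetric instances whose set covering relaxation has value at most $1+\varepsilon$, but which need at least $c_\varepsilon\sqrt{\log n}$ routes.*

When any two windows are nested or disjoint, the *depth* is the largest number of distinct windows in a nested chain.

**Theorem 1.2.4** *A symmetric instance of depth $D$ that has a complete tour can be served by $O(D)$ tours found in polynomial time. For each fixed $D\ge3$, finding $D-1$ routes that serve such an instance is NP-hard.*

## 1.3 The Approach

Suppose we have an instance that needs one vehicle if a formula is satisfiable, and at least $j$ vehicles otherwise. Seen from far away it is a single appointment. In the unsatisfiable case, a fleet of exactly $j$ vehicles must send every vehicle to that appointment.

We arrange many such appointments so that there is just enough time to travel between consecutive ones. Every vehicle is then confined to shortest paths. Along these paths we place new cities with very wide windows. Serving them is a covering problem that one vehicle solves in the satisfiable case, and that $j$ confined vehicles cannot solve otherwise. The new instance therefore needs $j+1$ vehicles.

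Several ingredients come from earlier work. Gaining one machine with each level of nested instances is the scheme of Chuzhoy and Naor [7]. Here the nested instances also enforce the restrictions that their interval lists provide directly. The covering problem follows Lund and Yannakakis [14]. Making paths unique by convexity goes back to Behrend [5], and was used in layered graphs by Hesse [12]. Kumar, Arya and Ramesh [13] used random copies to keep set cover hard when sets meet at most once.

# Chapter 2. The Track

## 2.1 Defining the Covering Problem

A *covering system* has a set $U$ of elements and a set $G$ of groups. For every $g\in G$ and $\sigma\in[q]:=\{0,\dots,q-1\}$ it has a set $S(g,\sigma)\subseteq U$. Sets with different indices count as different sets. The system has *parameter* $\Delta\ge2$ if $q\le\Delta$, every set has at most $\Delta$ elements, and every element lies in at least one and at most $\Delta$ sets. A *selection* takes one set from each group.

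For a family $L\subseteq G\times[q]$, write $L(g):=\{\sigma:(g,\sigma)\in L\}$. We call the system *$m$-resistant* if it satisfies:

(R) For every random family $L$ with $\mathbb E|L(g)|\le m$ for all $g$, some element is left uncovered by $L$ with probability at least $1/\Delta$.

No independence is assumed in (R). To obtain resistant systems we use two known results. The first follows from the PCP theorem and parallel repetition, applied to formulas in which each variable occurs five times.

**Theorem 2.1.1** [1, 9, 17] *For $0<\delta<1/2$, a 3-CNF formula of size $N$ can be transformed in time $N^{O(\log(1/\delta))}$ into a bipartite graph with a map $\pi_e:[q]\to[q]$ on each edge $e=(u,v)$. Here $u$ denotes the left end, and $q$ and the maximum degree are at most $\delta^{-O(1)}$. If the formula is satisfiable, some labeling $\lambda$ of the vertices has $\pi_e(\lambda(u))=\lambda(v)$ on all edges. Otherwise no labeling achieves this on more than a fraction $\delta$ of the edges.* □

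**Theorem 2.1.2** [16] *One can construct, deterministically and in time polynomial in $q$ and $2^\ell$, a set $\Omega\subseteq\{0,1\}^{[q]}$ of size $2^{O(\ell)}\log q$ such that every assignment to at most $\ell$ coordinates extends to a member of $\Omega$.* □

**Proposition 2.1.3** *Given a formula of size $N$ and $m\ge2$, one can build in time $2^{O(m)}N^{O(\log m)}$ a covering system with parameter $\Delta=2^{O(m)}$. If the formula is satisfiable, some selection covers $U$. Otherwise the system is $m$-resistant.*

**Proof.** Apply Theorem 2.1.1 with $\delta=1/(16m^2)$ and Theorem 2.1.2 with $\ell=4m$. The groups are the vertices of the graph. The elements are the pairs $(e,\omega)$ with $e$ an edge and $\omega\in\Omega$. For a left vertex $u$ and a right vertex $v$, put

$$S(u,\sigma):=\{(e,\omega):u\in e,\ \omega(\pi_e(\sigma))=0\},$$

$$S(v,\sigma):=\{(e,\omega):v\in e,\ \omega(\sigma)=1\}.$$

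For $e=(u,v)$ and any $\sigma$, the element $(e,\omega)$ lies in $S(u,\sigma)$ or in $S(v,\pi_e(\sigma))$. Hence every element lies in some set, and a labeling that satisfies all edges gives a selection covering $U$. We can choose $\Delta=2^{O(m)}$, depending only on $m$, to be at least $2q$, $4|\Omega|$, and $|\Omega|$ times the maximum degree.

Suppose the formula is unsatisfiable, and let $L$ be as in (R). Call $e=(u,v)$ *light* if $|L(u)|+|L(v)|\le4m$. By Markov's inequality, each edge is light with probability at least $1/2$.

For a fixed outcome of $L$, label each vertex $g$ independently by a uniform member of $L(g)$, or arbitrarily if $L(g)$ is empty. A light edge with $\pi_e(L(u))\cap L(v)\ne\emptyset$ is satisfied with probability at least $1/(4m^2)$. Such edges therefore make up at most a fraction $4m^2\delta=1/4$ of all edges.

By averaging, there is an edge $e$ which, with probability at least $1/4$, is light and has $\pi_e(L(u))\cap L(v)=\emptyset$. Whenever this happens, some $\omega\in\Omega$ equals 1 on $\pi_e(L(u))$ and 0 on $L(v)$, and then $(e,\omega)$ is uncovered. So one fixed element is uncovered with probability at least $1/(4|\Omega|)\ge1/\Delta$. □

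## 2.2 Laying Out the Sets as Paths

If each set were simply drawn as a path through its elements, a vehicle could change paths at shared elements. We prevent this by drawing many copies of each set on a cylinder.

Fix a covering system with parameter $\Delta$, and let $\kappa:=\Delta^2$. A set meets fewer than $\kappa$ other sets, and an element shares a set with fewer than $\kappa$ other elements. Greedy coloring therefore gives:

- a *slope* $\alpha(g,\sigma)\in[\kappa]$ for each set, such that different sets with a common element have different slopes;
- a *color* $\mathrm{col}(x)\in[\kappa]$ for each element, such that different elements of one set have different colors.

Define

$$H:=2\kappa^2\Delta,\qquad f(\alpha):=\alpha+\kappa H\alpha^2,\qquad W:=\kappa^3H^2,\qquad M:=qW.$$

Since $0\le f(\alpha)<\kappa^3H$ on $[\kappa]$, a sum of $H$ values of $f$ lies in $[0,W)$.

The *grid* consists of the points $(h,y)$ with height $h\in\{1,\dots,H\}$ and position $y\in\mathbb Z_M$. A coloring $\chi$ of the grid by $[\kappa]$ is *well mixed* if, for all $Z_0,\dots,Z_{\kappa-1}\subseteq\mathbb Z_M$, the set

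$$Y:=\{(h,y):\ y-hf(\alpha)\notin Z_\alpha\text{ for every }\alpha\in[\kappa]\}\tag{2.1}$$

either has fewer than $HM/\Delta$ points or contains points of every color.

**Proposition 2.2.1** *A uniformly random coloring is well mixed with probability at least $9/10$.*

**Proof.** There are $2^{\kappa M}$ choices of the sets $Z_\alpha$. A set of at least $HM/\Delta$ points misses a given color with probability at most $e^{-HM/(\Delta\kappa)}=e^{-2\kappa M}$. The probability of failure is thus at most $\kappa(2/e^2)^{\kappa M}$, which is below $1/10$ since $\kappa\ge4$. □

Given a coloring $\chi$, we build a graph from three kinds of objects.

1. **Cities.** There is a city $(x,h,y)$ for every grid point $(h,y)$ and every element $x$ with $\mathrm{col}(x)=\chi(h,y)$. We call it a *copy* of $x$.

2. **Lines.** For every $(g,\sigma)$ and $z\in\mathbb Z_M$, the line $(g,\sigma,z)$ is a path with one vertex at each height $h=1,\dots,H$. That vertex has position
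$$y=z+\sigma W+hf(\alpha(g,\sigma)).$$
If $S(g,\sigma)$ has an element $x$ of color $\chi(h,y)$, the vertex is the city $(x,h,y)$. Otherwise it is a new vertex that belongs to this line only and is not a city. The edges of the line have slope $\alpha(g,\sigma)$.

3. **Slots.** For every $g$ and $z$, the slot $(g,z)$ owns the $q$ lines $(g,\sigma,z)$. It has its own *source* at height 0, joined to their first vertices, and its own *sink* at height $H+1$, joined to their last vertices.

Each set has exactly one line over each grid point. It follows that every city lies on a line, and that different lines through one city have different slopes.

**Proposition 2.2.2** *A path from the source of a slot to its sink that rises at every step follows one of the slot's lines.*

**Proof.** Let the slot be $(g,z)$. Suppose the path begins with the first vertex of $(g,\sigma,z)$ and ends with the last vertex of $(g,\sigma',z)$. Write $\alpha$ and $\alpha'$ for the slopes of these lines, and $\alpha_1,\dots,\alpha_{H-1}$ for the slopes of the edges between the two vertices. Comparing positions gives

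$$f(\alpha)+\sum_i f(\alpha_i)-Hf(\alpha')\equiv(\sigma'-\sigma)W\pmod{qW}.$$

The left side lies strictly between $-W$ and $W$ and is divisible by $W$, so it is zero. Hence $\sigma=\sigma'$, $\alpha=\alpha'$, and

$$\sum_i(\alpha_i-\alpha)+\kappa H\sum_i(\alpha_i^2-\alpha^2)=0.$$

The first sum has absolute value below $\kappa H$, so both sums vanish. Therefore

$$\sum_i(\alpha_i-\alpha)^2=\sum_i(\alpha_i^2-\alpha^2)-2\alpha\sum_i(\alpha_i-\alpha)=0.$$

All these edges have slope $\alpha$. A change of line requires a change of slope, so the path stays on $(g,\sigma,z)$. □

**Proposition 2.2.3**

*(a) Given a selection $(\sigma_g)_{g\in G}$, the lines $(g,\sigma_g,z)$, one from each slot, contain all copies of every element that the selection covers.*

*(b) If the system is $m$-resistant and $\chi$ is well mixed, any choice of at most $m$ lines from each slot misses a city.*

**Proof.** Part (a) holds because each selected set has a line over every grid point.

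For (b), let $Z(g,\sigma):=\{z+\sigma W:\text{ the line }(g,\sigma,z)\text{ is chosen}\}$. Then $\sum_\sigma|Z(g,\sigma)|\le mM$ for every $g$. For a grid point $(h,y)$, define

$$L_{h,y}:=\{(g,\sigma):\ y-hf(\alpha(g,\sigma))\in Z(g,\sigma)\}.$$

This is the family of sets whose line over $(h,y)$ is chosen. For a uniformly random grid point, it contains $(g,\sigma)$ with probability $|Z(g,\sigma)|/M$. Thus $\mathbb E|L_{h,y}(g)|\le m$.

By (R), some element $x$ is uncovered by $L_{h,y}$ at $HM/\Delta$ or more grid points. Let $Y$ be the set of these points. The sets containing $x$ have different slopes, so $Y$ has the form (2.1). Indeed, take $Z_\alpha=Z(g,\sigma)$ if a set $S(g,\sigma)$ of slope $\alpha$ contains $x$, and $Z_\alpha=\emptyset$ if there is no such set.

Since $\chi$ is well mixed, some $(h,y)\in Y$ has color $\mathrm{col}(x)$. The city $(x,h,y)$ exists and lies on no chosen line. □

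## 2.3 Joining the Slots

Order the slots arbitrarily, and put $P:=2^m(H+2)$. Join the sink of each slot except the last to the source of the next by a new path of $P$ edges, called a *corridor*. Let $\theta$ be the number of edges in a walk from the first source to the last sink that takes one line in every slot and the corridors between them.

Put $P':=2^m\theta$, and join the last sink to the first source by a further corridor of $2P'+1$ edges. It too has at least $P$ edges.

The resulting graph is the *undirected track*. In the *directed track*, the edges within slots point upward and the corridors point from sinks to sources. The directed track is strongly connected.

The *checkpoints* are all corridor vertices, including the sources and sinks. None of them is a city. List them in forward order as $p_0,\dots,p_r$, starting so that $p_rp_0$ is the middle edge of the long corridor. Then $p_{P'}$ is the first source and $p_{r-P'}$ is the last sink. Any walk between a city and $p_0$ or $p_r$, in either direction, has at least $P'$ edges.

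Each pair $(p_{i-1},p_i)$ is either a corridor edge or the source and sink of a slot. Set $d_i:=1$ in the first case and $d_i:=H+1$ in the second. Finally, let

$$s:=1+\frac1{2H+4}\ \text{ for the undirected track},\qquad s:=2^m\ \text{ for the directed track}.\tag{2.2}$$

**Proposition 2.3.1** *Consider a walk from $p_{i-1}$ to $p_i$ with at most $s(d_i+\frac12)$ edges. If $d_i=1$, it visits no city. Otherwise it follows one line of the slot between these checkpoints.*

**Proof.** In the undirected track, $s(d_i+\frac12)<d_i+1$, so the walk has at most $d_i$ edges. This settles the case $d_i=1$. If $d_i=H+1$, the walk is too short to pass through a corridor, and any excursion into one returns to where it began. Every other edge changes the height by one. To climb from height 0 to height $H+1$, the walk must therefore rise at every step, and Proposition 2.2.2 applies.

In the directed track, the walk has fewer than $P$ edges. If $d_i=H+1$, it cannot enter a corridor, since it would have to traverse the whole corridor before reaching a sink. So it rises at every step, and Proposition 2.2.2 applies again. If $d_i=1$, a walk that visits a city must run from $p_{i-1}$ to the end of the corridor, and later from the start of that corridor to $p_i$. This takes at least $P$ edges. □

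**Remark 2.3.2** *The size of the track and the sum $\sum_i d_i$ are at most $|G|(2^m\Delta)^{O(1)}$. The grid depends only on $q$ and $\Delta$.* □

# Chapter 3. Time Window Problems

## 3.1 Iterating the Construction

Fix either version of the track, and let $s$ be given by (2.2). We define instances $I_0,\dots,I_m$. Travel times are shortest path lengths in a graph, so they obey the triangle inequality. They are symmetric when the track is undirected.

The instance $I_0$ has horizon 2 and a single city, located at home, with window $[0,2]$.

Suppose $I_{j-1}$ has horizon $T$. We obtain $I_j$ in four steps.

1. Take a new track and give each of its edges travel time $4T$.
2. Define $\tau_0:=0$ and $\tau_i:=\tau_{i-1}+T+4Td_i$ for $i=1,\dots,r$.
3. At each checkpoint $p_i$, attach a new copy of $I_{j-1}$ by identifying its home with $p_i$. Add $\tau_i$ to both ends of all its windows. We call this copy *appointment $i$*.
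4. Give every city of the new track the window $[0,\tau_r+T]$. Let the home be $p_0$ and the horizon be $\tau_r+5T$.

An appointment is attached at one vertex only, so its internal travel times are unchanged. Its windows lie in $[\tau_i,\tau_i+T]$, and these intervals are pairwise disjoint. By induction, any two windows of $I_j$ are nested or disjoint, and exactly $j+1$ lengths occur.

Every city of $I_j$ either comes from $I_0$ or is a copy of an element of $U$.

**Proposition 3.1.1** *For every selection, $I_j$ has a tour that serves all cities coming from $I_0$ and all copies of the elements covered by the selection. Each of these cities $i$ is served within $2^{-m}(b_i-a_i)$ of the midpoint of its window.*

**Proof.** In $I_0$, serve the city at time 1.

In $I_j$, be at $p_i$ at time $\tau_i$, drive the tour of appointment $i$ given by induction, and leave $p_i$ at time $\tau_i+T$. Cross each slot along its selected line, serving the cities on that line. The definition of the $\tau_i$ allows exactly enough time. After the last appointment, the edge $p_rp_0$ brings the vehicle home by the horizon. By Proposition 2.2.3(a), all the required cities are served.

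The cities of the new track are served during $[\tau_{P'},\tau_{r-P'}+T]$. This interval is centered in their window, because

$$\tau_{P'}=\tau_r-\tau_{r-P'}=5TP'.$$

Its length is at most $5T\theta+T\le6T\theta$. The window has length at least $10TP'=10\cdot2^mT\theta$, which gives the bound on the distance from the midpoint. □

**Theorem 3.1.2** *Suppose that the covering system is $m$-resistant and $\chi$ is well mixed. For $0\le j\le m$, at least $j+1$ routes at speed $s$ are needed to serve $I_j$.*

**Proof.** The case $j=0$ is clear. Let $1\le j\le m$, let $T$ be the horizon of $I_{j-1}$, and suppose that at most $j$ routes serve $I_j$.

By the triangle inequality, deleting cities from a route leaves a route. So by induction, at least $j$ of the routes serve cities of any given appointment. Hence there are exactly $j$ routes, and *each of them serves a city of every appointment*.

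Fix one route. For each $i$, choose one of its services in appointment $i$, at a time $\xi_i\in[\tau_i,\tau_i+T]$. These services occur in the order $i=0,\dots,r$.

The route serves no city of the new track before the first chosen service. Such a city would be served at time 0 or later, and the trip from it to $p_0$ would take at least $4TP'/s>T$. For the same reason, it serves no city of the new track after the last chosen service, since that city's window closes at $\tau_r+T$.

Now follow the vehicle along shortest paths from the chosen service at time $\xi_{i-1}$ to the one at time $\xi_i$. Collapse every appointment to its checkpoint. The result is a walk in the track from $p_{i-1}$ to $p_i$ that contains all the cities of the new track served in between. Its number of edges is at most

$$\frac{s(\xi_i-\xi_{i-1})}{4T}\ \le\ \frac{s(4Td_i+2T)}{4T}\ =\ s\left(d_i+\tfrac12\right).$$

By Proposition 2.3.1, the cities of the new track served by this route lie on a collection of lines with one line from each slot.

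All $j$ routes together thus use at most $j\le m$ lines from each slot. By Proposition 2.2.3(b), they miss a city, a contradiction. □

## 3.2 Minimizing the Number of Vehicles

Let $X=|G|(2^m\Delta)^{O(1)}$ bound the two quantities in Remark 2.3.2. Each iteration multiplies the size of the graph and the horizon by $O(X)$. The size and numerical data of $I_m$ are therefore at most

$$\big(2^m\Delta\,|G|\big)^{O(m)}.\tag{3.1}$$

Given the covering system and $\chi$, the time to build $I_m$ has the same bound.

**Proof of Theorem 1.2.2.** Take the covering system of Proposition 2.1.3 and a random coloring $\chi$. Build $I_m$ from each version of the track. Since $\Delta=2^{O(m)}$ and $|G|=N^{O(\log m)}$, (3.1) gives the stated bounds for a suitable $C$.

Property (i) is Proposition 3.1.1. Property (ii) follows from Proposition 2.2.1 and Theorem 3.1.2, once $C$ is large enough that $2H+4\le2^{Cm}$. Property (iii) was noted in Section 3.1.

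If $m$ is fixed, the grid has bounded size. A well mixed coloring exists by Proposition 2.2.1, and exhaustive search finds one in constant time. No other step uses randomness. □

**Proof of Theorem 1.2.1.** Part (a) is the case of fixed $m$.

For (b), let $c:=1/\sqrt{2C}$, and suppose that such an algorithm exists. Given a formula of size $N$, apply Theorem 1.2.2 with $m:=\lceil\log^2N\rceil$. For large $N$ we have $\log m\cdot\log N\le m$. Hence the symmetric instance satisfies

$$\log n\le Cm(m+\log m\cdot\log N)\le2Cm^2,$$

so that $c\sqrt{\log n}\le m$.

Run the algorithm on this instance for its allotted time. Accept if it returns at most $m$ valid routes that serve all the cities. A satisfiable formula is accepted, while an unsatisfiable one is rejected with probability at least $9/10$. The instance has size $2^{O(\log^4N)}$, so the entire test is quasi-polynomial in $N$. □

## 3.3 The Set Covering Relaxation

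Proposition 3.1.1 turns a random selection into a random tour. To bound the relaxation, we need a resistant system in which a random selection covers each element with probability close to 1.

**Proof of Theorem 1.2.3.** For $m\ge2$, let $q:=4m$ and $\ell:=\lceil q\ln(1+1/\varepsilon)\rceil$. Take $4\ell$ groups, so that there are $Q:=4\ell q$ sets, and take $4^\ell Q$ elements. Independently for each element, choose the sets containing it in $\ell$ steps. Each step picks a uniform set from the groups not yet used for that element.

Fix a family $L$ of at most $Q/2$ sets. The groups already used contain fewer than $Q/4$ sets, so each step avoids $L$ with probability at least $1/4$. Thus $L$ covers all the elements with probability at most

$$(1-4^{-\ell})^{4^\ell Q}\le e^{-Q}.$$

There are at most $2^Q$ families. We can therefore fix a system in which no family of at most $Q/2$ sets covers $U$.

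This system has parameter $\Delta:=2|U|$, and it is $m$-resistant. Indeed, a random family as in (R) has expected size at most $m|G|=Q/4$. With probability at least $1/2$ it has at most $Q/2$ sets and misses an element. So some fixed element is missed with probability at least $1/\Delta$.

Build the symmetric instance $I_m$ with a well mixed coloring. By Theorem 3.1.2 it needs more than $m$ routes. By (3.1), $\log n=O_\varepsilon(m^2)$.

On the other hand, a uniformly random selection covers each element with probability

$$1-(1-1/q)^\ell\ \ge\ \frac1{1+\varepsilon}.$$

The corresponding tour serves each city with at least this probability. Giving each tour $1+\varepsilon$ times its probability yields a feasible solution of the relaxation, of value $1+\varepsilon$. □

# Chapter 4. Windows of Bounded Depth

Our construction gains one vehicle with each level of nesting. For symmetric instances with a complete tour, we now show that a bounded number of vehicles per level always suffices.

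## 4.1 Serving a Single Window

The *regret* of a path is its length minus the distance between its ends. We use three known polynomial algorithms.

- **(A)** In a symmetric metric, given two ends, a length bound and nonnegative weights on the cities, one can find a path within the bound that collects a constant fraction of the largest possible weight [4].
- **(B)** Suppose that for every nonnegative weighting of the cities, we can find a member of a given family of paths carrying at least a constant fraction $\gamma$ of the total weight. Multiplicative weights then finds a distribution on that family containing each city with probability at least $\gamma/2$ [2].
- **(C)** In a symmetric metric, a fractional cover of value $k$ by paths from one root, each of regret at most $\rho$, can be rounded to a cover by $O(k+1)$ such paths [11].

**Proposition 4.1.1** *There is a constant $c_0$ with the following property. Given a set $V$ of cities in a symmetric metric and $u,v\in V$, let $B^*$ be the length of a shortest walk from $u$ to $v$ through all of $V$. In polynomial time one can find $B\le B^*$ and $c_0$ walks from $u$ to $v$, each of length at most $B$, that together cover $V$.*

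**Proof.** Let $y\in V$ maximize $t_{uy}+t_{yv}$, and put $\rho^*:=B^*-t_{uy}-t_{yv}$. Cutting an optimal walk at $y$ gives, after shortcuts, a path from $u$ to $y$ and a path from $v$ to $y$. Together they cover $V$, and each has regret at most $\rho^*$.

Consider a trial value $\rho\ge\rho^*$. For any weights, one of these two paths carries half of the total. By (A) and (B), we find a distribution on paths from $u$ or $v$, of regret at most $\rho$, that contains every city with probability at least some constant $\gamma'>0$.

Assign each city to a root that supplies at least half of this probability. After shortcuts, which do not increase regret, the cities assigned to either root have a fractional cover of value at most $2/\gamma'$. By (C), we cover $V$ with at most $c_0$ paths from $u$ or $v$, each of regret at most $\rho$, for a constant $c_0$.

Extend each path to the other root. If its last city is $x$, its length becomes at most

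$$t_{ux}+t_{xv}+\rho\ \le\ t_{uy}+t_{yv}+\rho\ =:\ B.$$

The success of a trial can be checked, and every trial with $\rho\ge\rho^*$ succeeds. Binary search finds a successful integer $\rho$ such that either $\rho=0$ or the trial with $\rho-1$ fails. In both cases $\rho\le\rho^*$, so $B\le B^*$. □

## 4.2 Combining the Windows

**Proof of Theorem 1.2.4.** Classify each window by the number of distinct windows that contain it. This gives at most $D$ classes, and distinct windows in one class are disjoint. It is enough to serve each class with $c_0$ tours.

Let $V_1,\dots,V_l$ be the sets of cities belonging to the windows of one class, in time order. Restricted to this class, a complete tour serves these sets consecutively. It enters each $V_i$ at some city $u_i$ and leaves it at some city $v_i$.

For every $i$ and all $u,v\in V_i$, compute the bound $B_i(u,v)$ of Proposition 4.1.1. Regard $V_i$ as a single task, to be performed inside its window, that may take a vehicle from $u$ to $v$ in time $B_i(u,v)$. The complete tour shows that these tasks have a feasible schedule starting and ending at home. A dynamic program finds one by recording, for every $i$ and $v\in V_i$, the earliest time at which task $i$ can end at $v$.

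Send $c_0$ vehicles along this schedule. During each task they take the different walks of Proposition 4.1.1, and they meet again at its end. Every city of the class is served within its window.

The lower bound is Theorem 1.2.2 with $m=D-1$. □

# Chapter 5. Conclusions

The dynamic program of [3, 18] settles feasibility when the windows are narrow. For general windows, we have shown that an efficient algorithm may need an unbounded fleet to do the work of one vehicle, unless P = NP. If NP has no randomized quasi-polynomial algorithms, it may need $\Omega(\sqrt{\log n})$ vehicles. The set covering relaxation underestimates the fleet by this order on some instances, unconditionally.

For symmetric instances with a complete tour and nested or disjoint windows, our bounds are tight up to a constant in terms of the depth. In terms of $n$ they do not meet the best upper bound, which is $O(\log^{3/2}n/\sqrt{\log\log n})$. The square root arises because we use $m$ levels, each multiplying the size by $2^{O(m)}$.

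Our proofs use general graph metrics, and say nothing about Euclidean instances. In the symmetric case they allow only a speed-up of $1+2^{-Cm}$ against $m$ vehicles. They do not decide whether a fixed speed-up together with a fixed number of vehicles is enough there.
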